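\documentclass{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathbf{D}}
\newcommand{\tD}{\widetilde{\mathbf{D}}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Differentially Private Exact Conditional Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact conditional tests, such as the conditional permutation test (CPT) and exact logistic regression, remove nuisance parameters by resampling the data given a sufficient statistic. Conditioning ties the rows of a resample together, so one person might influence all of them. We ask how many rows one person actually controls. For every discrete exponential family, we show that resamples of neighboring datasets can be coupled to differ in at most $2\kappa-1$ rows, where $\kappa$ is the Davenport constant of the set of feature differences. The bound holds with probability one and depends neither on the sample size nor on the base probabilities. It yields purely differentially private tests with exact finite-sample level and an additive privacy cost, for any statistic of bounded sensitivity. For every set of feature differences, we determine within a factor of $12$ how closely a private conditional test can follow the exact one in the worst case. In particular, we obtain a private CPT for a variable with $K$ values and arbitrary continuous confounders, and show that its cost must be linear in $K$.
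\end{abstract}

\section{Introduction}

Testing whether $X \indep Y \mid Z$ is impossible without assumptions when $Z$ is continuous~\cite{SP}. The conditional randomization test (CRT)~\cite{CFJL} assumes that the law of $X\mid Z$ is known, and compares the data with copies in which $X$ is redrawn from that law. Often the law is known only up to some parameters. The classical remedy is to redraw $X$ \emph{given a sufficient statistic} for them. The resulting \emph{exact conditional tests} include Rosenbaum's test for observational studies~\cite{Ros}, exact logistic regression~\cite{MP}, exact tests of log-linear models~\cite{DS}, and the conditional permutation test (CPT)~\cite{BWBS}. They are valid at every sample size and for every value of the parameters. This makes them attractive for sparse clinical and genetic data, where privacy is also a pressing concern.

Kalemaj, Kasiviswanathan and Ramdas~\cite{KKR} gave a differentially private (DP) version of the CRT. Their analysis attaches the resamples to the dataset and lets one row of the enlarged dataset change. This is the right model for the CRT, whose rows are redrawn independently. It fails after conditioning: one person's record enters the sufficient statistic, and through it the law of every resampled row. This leads to our question.
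\begin{center}
\emph{How many rows of a conditional resample does one person control?}
\end{center}
With continuous $Z$, every row has its own law, so there is no symmetry to exploit. Gaussian approximations do not help either, since privacy must hold on all datasets, including those with nearly deterministic rows and extreme sufficient statistics.

\paragraph{Our Contributions.}
The answer turns out to be combinatorial. Let $V$ be the set of vectors by which a single row can change the sufficient statistic when its value of $X$ is redrawn. Let $\kappa$ be the length of the longest minimal zero-sum sequence in $V$, known as the \emph{Davenport constant} of $V$. It is finite whenever $V$ is finite.

Our first result (Section~\ref{sec:test}) is a coupling theorem. Take arbitrary independent random vectors with finite ranges, and condition them on two different values of their sum. The two conditional laws can always be coupled so that \emph{no nonempty set of the changed coordinates has changes adding up to zero}. It follows that resamples of neighboring datasets can be coupled to differ in at most $2\kappa-1$ rows.

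This gives a private version of every exact conditional test with $\kappa<\infty$ and a statistic of bounded sensitivity. The private test has exact finite-sample level. It agrees with the non-private test unless the statistic is close to its critical value, within a distance that does not grow with $n$. For the CPT with $K$ possible values of $X$ we have $\kappa=K$. Thus, for a genotype with three values, one person controls at most five rows, whatever the confounders are. This provides, for categorical $X$, the private CPT that was suggested as future work in~\cite{KKR}. For any fixed model with finitely many feature values, the test detects an expected conditional covariance of order $1/\sqrt n+1/(n\eps)$, uniformly over the nuisance parameters.

Our second result (Section~\ref{sec:opt}) shows that zero-sum sequences determine the cost of privacy. For every $V$, all $\eps\le1$ and all levels $\alpha\le 1/10$, we find within a factor of $12$ the worst-case margin that a private conditionally valid test needs in order to reproduce the rejections of the exact test. For the CPT, it is of order $K\log(1/\alpha)/\eps$ times the sensitivity of the statistic. In that case the lower bound holds for all valid tests, conditional or not.

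\subsection{Related Work}

\paragraph{Private Resampling Tests.}
Apart from~\cite{KKR}, the closest work is by Kim and Schrab~\cite{KS}, who privatize permutation tests while keeping their exact level. The noise step of our Algorithm~\ref{alg:main}, and its analysis through a quantile, are theirs. Their permutations are drawn independently of the data, so the same permutation can be applied to two neighboring datasets. The permutations of the CPT depend on the data, and general conditional resamples are not permutations at all. Our coupling is what makes the noise step applicable to these tests.

\paragraph{Private Tests with Nuisance Parameters.}
Private chi-squared tests handle nuisance parameters by estimation and asymptotics~\cite{GLRV,KR}; see~\cite{AP} for recent work on inference from noisy sufficient statistics. Awan and Wang~\cite{AW} obtain finite-sample validity by simulating from a parametric model and searching over its parameters. Here the law of $(Y,Z)$ is unrestricted. Subsample-and-aggregate~\cite{KSGB} privatizes any valid test, but it runs the test on order $1/\eps$ or more disjoint blocks, so its guarantee multiplies the required sample size by that factor. We know of no earlier additive guarantee for the CPT or for general exact conditional tests, and of no earlier lower bound of the kind proved here.

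\paragraph{Couplings of Conditioned Product Measures.}
Independent bits conditioned on the sums $b$ and $b+1$ can be coupled to differ in one coordinate. This follows from Efron's monotonicity theorem~\cite{Efr} and is a case of stochastic covering~\cite{PP}. Theorem~\ref{thm:coupling} extends it to arbitrary vector-valued summands. Its deterministic counterpart is the proximity principle of integer programming: \emph{optimal} solutions for two right-hand sides can be chosen so that their difference contains no zero-sum part~\cite{CGST,EW}. We prove the same for \emph{random} solutions.

The proof starts by superposing two independent samples so that their weights cancel. Kahn and Neiman~\cite{KN} use this device for urn models. It is called folding in~\cite{BG}, and Gandolfi~\cite{Gan} iterates it to prove correlation inequalities. Our recursion keeps the set on which two samples agree and discards the set on which they differ.

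\section{Preliminaries}

Section~\ref{sec:dp} recalls the facts about privacy that we need, Section~\ref{sec:exact} defines the tests, and Section~\ref{sec:zs} introduces the constants that govern their cost.

\paragraph{Notation.}
A dataset $\D$ has $n$ rows $(x_i,y_i,z_i)\in\mathcal X\times\mathcal Y\times\mathcal Z$. The set $\mathcal X$ is finite, while $\mathcal Y$ and $\mathcal Z$ are arbitrary standard Borel spaces. All given maps are Borel. We write $d_H(\D,\D')$ for the number of rows in which two datasets differ, and call them neighbors if $d_H(\D,\D')\le1$. Logarithms are natural, and $e_a$ denotes a standard basis vector.

\subsection{Background on Differential Privacy}\label{sec:dp}

\begin{definition}[Differential privacy~\cite{DMNS}]
A randomized algorithm $\mathcal A$ is $\eps$-DP if $\Pr[\mathcal A(\D)\in E]\le e^\eps\Pr[\mathcal A(\D')\in E]$ for every event $E$ and all neighbors $\D,\D'$.
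\end{definition}

A statistic $T$ has sensitivity $\Delta$ if $|T(\D)-T(\D')|\le\Delta$ for all neighbors; for vector statistics we use the $\ell_1$ norm. A Laplace variable $W\sim\Lap(\lambda)$ has density proportional to $e^{-|w|/\lambda}$. Shifting it by $t$ changes the probability of any event by a factor of at most $e^{|t|/\lambda}$, and $\Pr[|W|>\lambda u]=e^{-u}$ for $u\ge0$. We identify a test with its rejection probability $\psi(\D)$. An $\eps$-DP test satisfies \emph{group privacy}:
\begin{equation}\label{eq:group}
\psi(\D)\le e^{\eps\, d_H(\D,\D')}\,\psi(\D').
\end{equation}

\subsection{Background on Exact Conditional Tests}\label{sec:exact}

A \emph{model} consists of a known conditional probability mass function $q(x\mid z)$ and a known feature map $\phi\colon\mathcal X\times\mathcal Z\to\R^d$. Datasets consist of rows with $q(x_i\mid z_i)>0$. Under the null hypothesis, the rows are i.i.d., $X\indep Y\mid Z$, and for some unknown $\theta\in\R^d$,
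\begin{equation}\label{eq:model}
\Pr[X=x\mid Z=z]\ \propto\ q(x\mid z)\,e^{\langle\theta,\phi(x,z)\rangle}.
\end{equation}
The sufficient statistic is $S(\D)=\sum_i\phi(x_i,z_i)$.

\begin{definition}[Conditional resample]
A \emph{resample} $\tD$ of $\D$ has rows $(\tx_i,y_i,z_i)$, where $(\tx_1,\dots,\tx_n)$ is drawn from $\prod_i q(\cdot\mid z_i)$ conditioned on $S(\tD)=S(\D)$.
\end{definition}

Under the null, this is the conditional law of the data given $S$ and all the pairs $(y_i,z_i)$, for every $\theta$. A test is \emph{valid} if its rejection probability is at most $\alpha$ under every null distribution. It is \emph{conditionally valid} if $\E[\psi(\tD)\mid \D]\le\alpha$ for every $\D$, which implies that it is valid. Given a statistic $T$, the \emph{exact test} rejects when $T(\D)$ exceeds
\[
c_\alpha(\D)=\min\{t:\Pr[T(\tD)>t\mid\D]\le\alpha\}.
\]
It is conditionally valid because $c_\alpha(\tD)=c_\alpha(\D)$.

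The CRT is the case $\phi=0$. The CPT is the case $\phi(x,z)=e_x$, in which a resample is a weighted random permutation of the observed $x_i$. It needs the law of $X\mid Z$ only up to an unknown factor depending on $x$~\cite{BWBS}.

\subsection{Zero-Sum Sequences}\label{sec:zs}

The \emph{difference set} of a model is
\[
V=\{\phi(x',z)-\phi(x,z): q(x\mid z)>0,\ q(x'\mid z)>0\}.
\]
It satisfies $0\in V=-V$. A finite sequence of vectors, with repetitions allowed, is \emph{zero-sum-free} if no nonempty subsequence sums to zero. Subsequences need not be consecutive. A nonempty sequence that sums to zero is \emph{minimal} if all its proper subsequences are zero-sum-free.

\begin{definition}\label{def:G}
The Davenport constant $\kappa=\kappa(V)$ is the supremum of the lengths of minimal zero-sum sequences in $V$. For an integer $k\ge0$, let $G(k)=G_V(k)$ be the supremum of the lengths of sequences in $V$ that sum to zero and become zero-sum-free after deleting at most $k$ terms.
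\end{definition}

The following elementary facts are proved in Appendix~\ref{app:aux}. Item 2 is known; see~\cite{PT,EW} for the argument.

\begin{lemma}\label{lem:G}\leavevmode
\begin{enumerate}
\item $G$ is nondecreasing, $G(1)=\kappa$, and $G(k+l)\le G(k)+G(l)$.
\item If $V$ is finite, then $\kappa<\infty$. If $V\subseteq\{-B,\dots,B\}^d$, then $\kappa\le(2dB+1)^d$.
\item If $V=\{e_a-e_b:1\le a,b\le K\}$ with $K\ge2$, then $G(k)=kK$.
\end{enumerate}
\end{lemma}

For example, $\kappa=1$ for the CRT. For binary $X$ with one unknown parameter per stratum, $\kappa=2$ for any number of strata. For the exact test of Hardy--Weinberg equilibrium, $V=\{0,\pm1,\pm2\}$ and $\kappa=3$. Item 2 covers exact logistic regression with integer covariates, and Item 3 covers the CPT.

\section{Private Exact Conditional Tests}\label{sec:test}

We first bound the influence of one person on a resample and then build the test. Appendix~\ref{app:test} contains the proofs.

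\paragraph{The Coupling.}
Moving from one value of a sum to another requires some coordinates to change. A set of changes that add up to zero contributes nothing to this move. The next theorem says that such sets can be avoided altogether, while both laws are preserved exactly.

\begin{theorem}[Zero-sum-free coupling]\label{thm:coupling}
Let $\xi_1,\dots,\xi_n$ be independent random variables with finite ranges, and let $\phi_i$ map the range of $\xi_i$ to $\R^d$. Let $\nu_b$ be the law of $(\xi_1,\dots,\xi_n)$ given $\sum_i\phi_i(\xi_i)=b$. For any two values $b,b'$ of positive probability, there is a coupling $(\sigma,\sigma')$ of $\nu_b$ and $\nu_{b'}$ such that, with probability one, the sequence
\[
\bigl(\phi_i(\sigma_i')-\phi_i(\sigma_i)\bigr)_{i:\ \sigma_i\ne\sigma_i'}
\]
is zero-sum-free.
\end{theorem}

No zero-sum-free sequence $v_1,\dots,v_n$ can be excluded from the conclusion. Indeed, take uniform bits, $\phi_i(x)=xv_i$, $b=0$ and $b'=\sum_iv_i$. Then $\nu_b$ and $\nu_{b'}$ are point masses at the all-zeros and all-ones vectors.

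The proof reduces to uniform signs $s_i$ conditioned on $\sum_i s_iv_i=c$ or on $\sum_i s_iv_i=-c$. We then draw two samples from the \emph{same} side. On the coordinates where they differ, the signed sum must vanish. Those coordinates therefore look the same from both sides and can be coupled identically. We continue on the remaining coordinates until only one solution is left, and uniqueness forces that solution to be zero-sum-free.

\begin{theorem}[Sensitivity of a resample]\label{thm:sens}
In any model, if $d_H(\D,\D')=k$, then the resamples can be coupled so that $d_H(\tD,\tD')\le 2G(k)-k$ with probability one. For neighbors, the bound is $2\kappa-1$.
\end{theorem}

\paragraph{The Private Test.}
Algorithm~\ref{alg:main} applies the noise step of~\cite{KS} to conditional resamples, at the scale given by Theorem~\ref{thm:sens}. Any upper bound on $\kappa$ may be used in its place. The coupling appears only in the analysis, so the algorithm costs essentially as much to run as the non-private test. If $\phi$ takes $N$ values, each partial sum of features takes at most $(n+1)^N$ values. Exact resamples can then be drawn by dynamic programming, in polynomial time for fixed $N$.

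\begin{algorithm}[h]
\caption{Private Exact Conditional Test}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Dataset $\D$, model with $\kappa<\infty$, statistic $T$ of sensitivity $\Delta>0$, privacy parameter $\eps>0$, level $\alpha\in(0,1)$, number of resamples $m\ge1/\alpha-1$.
\State $r\gets\lfloor\alpha(m+1)\rfloor$, \ $\lambda\gets2\kappa\Delta/\eps$, \ $T_0\gets T(\D)$.
\For{$j=1,\dots,m$}
\State Draw an independent resample $\tD_j$ of $\D$ and set $T_j\gets T(\tD_j)$.
\EndFor
\State Draw independent $W_0,\dots,W_m\sim\Lap(\lambda)$.
\State $Q\gets$ the $r$-th largest of $T_1+W_1,\dots,T_m+W_m$.
\State Reject if $T_0+W_0>Q$, and accept otherwise.
\end{algorithmic}
\end{algorithm}

\paragraph{Type-I Error Control and Accuracy.}
Let $T_{(r)}$ be the $r$-th largest of $T_1,\dots,T_m$. The usual non-private Monte Carlo test rejects when $T_0>T_{(r)}$.

\begin{theorem}[Guarantees of the private test]\label{thm:alg}
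Algorithm~\ref{alg:main} satisfies the following.
\begin{enumerate}
\item It is $\eps$-DP.
\item It is conditionally valid. Its type-I error equals $r/(m+1)\le\alpha$ for every $n$ and every null distribution.
\item Fix the dataset, the resamples and $\beta\in(0,1)$. With probability at least $1-\beta$, it makes the same decision as the non-private Monte Carlo test, provided that
\[
|T_0-T_{(r)}|>\frac{4\kappa\Delta}{\eps}\log\frac{m+1}{\beta}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Power of the Private Test.}
Item 3 compares the private and non-private decisions for any statistic. For the covariance statistic, the coupling also gives an explicit finite-sample power bound.

\begin{theorem}[Power]\label{thm:power}
Suppose that $\mathcal X,\mathcal Y\subseteq[0,1]$ and that $\phi$ takes $N$ values. Run Algorithm~\ref{alg:main} with $T=\sum_ix_iy_i$ and $\Delta=1$. Let the rows be i.i.d.\ from any distribution satisfying~\eqref{eq:model}, and set $L=\log(2(m+1)/\beta)$. The test rejects with probability at least $1-\beta$ if
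\[
\E[\cov(X,Y\mid Z)]>3\kappa\sqrt{\frac Ln}+\frac{4\kappa L}{n\eps}+\frac{N\log(n+1)}{2n}.
\]
\end{theorem}

\paragraph{Discussion on Power.}
Nothing is assumed about $\theta$, about the law of $Y\mid Z$, or about how close $q$ comes to $0$ or $1$. For a fixed model and fixed $m,\beta$, the threshold is $O(1/\sqrt n+1/(n\eps))$. This order is necessary already for detecting the bias of a coin privately~\cite{ASZ}, which is the case of two uniform bits $X,Y$ and a constant $Z$.

\paragraph{Residuals of Constant Sensitivity.}
Kalemaj et al.~\cite{KKR} also ask which fitting procedures have residuals of constant sensitivity. Their example is kernel ridge regression, for which the bound grows as the regularization vanishes. Averaging the resample gives an example that needs no regularization and has a nearly parametric error.

\begin{corollary}\label{cor:res}
Suppose that $\mathcal X\subseteq[0,1]$ and that $\phi$ takes $N$ values. Let $\hat f_i=\E[\tx_i\mid\D]$. The residual vector $(x_i-\hat f_i)_{i\le n}$ has $\ell_1$-sensitivity at most $2\kappa$. For i.i.d.\ rows satisfying~\eqref{eq:model},
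\[
\E\Bigl[\frac1n\sum_{i=1}^n\bigl(\hat f_i-\E[X\mid Z=z_i]\bigr)^2\Bigr]\le\frac{N\log(n+1)}{2n}.
\]
\end{corollary}

\section{The Optimal Cost of Privacy}\label{sec:opt}

We now show that a different mechanism cannot remove the dependence on zero-sum sequences. Appendix~\ref{app:opt} contains the proofs. As in the accuracy notion of~\cite{KKR}, we measure the error on the scale of the statistic.

\begin{definition}[Margin]
A test $\psi$ has \emph{margin} $\gamma$ for a statistic $T$ if $\psi(\D)\ge2/3$ on every dataset with $T(\D)>c_\alpha(\D)+\gamma$.
\end{definition}

The exact test has margin zero. For the rest of this section, let $0<\eps\le1$ and $0<\alpha\le1/10$, and put
\[
k=\Bigl\lfloor\frac1\eps\log\frac1{2\alpha}\Bigr\rfloor\ge1.
\]

\begin{theorem}[Optimal margin]\label{thm:opt}
Let $V\subseteq\R^d$ satisfy $0\in V=-V$, and let $\Delta>0$.
\begin{enumerate}
\item For every model with difference set contained in $V$, every $n$, and every statistic of sensitivity $\Delta$, some conditionally valid $\eps$-DP test has margin $12\,\Delta\,G_V(k)$.
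\item Let $0\le\gamma<\Delta\,G_V(k)$. For every sufficiently large $n$, there is a logistic model with difference set $V$ and $\mathcal X=\mathcal Y=\{0,1\}$ in which no conditionally valid $\eps$-DP test has margin $\gamma$ for $T=\Delta\sum_ix_iy_i$.
\end{enumerate}
\end{theorem}

The test in Item 1 adds noise to the distance from the acceptance region, an idea from~\cite{DL,JS}. We do not claim that it is computationally efficient. The content of Item 1 is the bound on its margin, which comes from Theorem~\ref{thm:sens}.

\paragraph{Discussion on the Margin.}
By Lemma~\ref{lem:G}, $\kappa\le G(k)\le k\kappa$. Hence a finite margin is possible uniformly over sample sizes and models if and only if $\kappa(V)<\infty$.

The margin can be exponential in the number of parameters. For $V=\{-B,\dots,B\}^d$, take the linearly independent vectors $v_j=e_j-Be_{j+1}$ for $j<d$ and $v_d=e_d$. The sequence with $kB^{j-1}$ copies of each $v_j$ is zero-sum-free and sums to $ke_1$. Appending $k$ copies of $-e_1$ shows that $G(k)\ge kB^{d-1}$.

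\paragraph{The Conditional Permutation Test.}
For the CPT with $|\mathcal X|=K$, Item 1 gives margin $12\Delta kK$ for every $q$. This is optimal up to the constant, even among tests that are only required to be valid unconditionally.

\begin{theorem}[Lower bound for the CPT]\label{thm:cpt}
For every $K\ge2$ there is a CPT model with $|\mathcal X|=K$ and $\mathcal Y=\mathcal X$ such that, for all sufficiently large $n$, no valid $\eps$-DP test has margin less than $kK$ for the statistic $T=\sum_i\mathbf 1[x_i=y_i]$.
\end{theorem}

In both lower bounds, the resampled statistic takes a single value with probability arbitrarily close to one. They therefore also apply when the benchmark is the Monte Carlo test. In particular, for the CPT with $m=O(1/\alpha)$ and $\beta=1/3$, the threshold in Item 3 of Theorem~\ref{thm:alg} has the optimal order.

These bounds concern the task of reproducing the rejections of the exact test, including rejections caused by a failure of~\eqref{eq:model}. They do not show that the factors $\kappa$ in Theorem~\ref{thm:power}, where~\eqref{eq:model} is assumed to hold, are necessary.

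\section{Concluding Remarks}

One person's influence on a conditional resample is bounded in terms of the longest minimal zero-sum sequence of feature differences. This lets exact conditional tests keep their finite-sample level under pure differential privacy, at an additive cost that we have determined up to a universal constant.

Two extensions seem worthwhile. First, our analysis assumes exact resamples, whereas large models are usually handled by running a Markov chain for a fixed number of steps~\cite{DS,BWBS}. It would be useful to bound the sensitivity of those chains before they mix. Second, Theorem~\ref{thm:cpt} rules out a bound for the CPT that is uniform over all $q$ when $X$ has unboundedly many values. Particular continuous models, such as Gaussian regression, may behave better.

\appendix

\section{Proofs of Section~\ref{sec:test}}\label{app:test}

\subsection{Proof of Theorem~\ref{thm:coupling}}

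We begin with uniform signs. Given vectors $(v_i)_{i\in I}$, a subset $J\subseteq I$ and $c\in\R^d$, let
\[
F(J,c)=\Bigl\{s\in\{-1,1\}^J:\sum_{i\in J}s_iv_i=c\Bigr\}.
\]
When this set is nonempty, let $U(J,c)$ be the uniform law on it. Negation maps $U(J,c)$ to $U(J,-c)$.

\begin{claim}\label{clm:signs}
If $F(I,c)\neq\emptyset$, there is a coupling $(s,s')$ of $U(I,c)$ and $U(I,-c)$ under which $(s_iv_i)_{i:\,s_i\ne s_i'}$ is always zero-sum-free.
\end{claim}

\begin{proof}
We use induction on $|I|$. Suppose first that $F(I,c)$ has a single element $s$, which covers the case $I=\emptyset$. Take $s'=-s$. If a nonempty subsequence of $(s_iv_i)_{i\in I}$ summed to zero, flipping its signs would give a second element of $F(I,c)$. So the sequence is zero-sum-free.

Otherwise, draw a uniformly random ordered pair $(s,t)$ of \emph{distinct} elements of $F(I,c)$. Then $s\sim U(I,c)$. Let $J=\{i:s_i\ne t_i\}$, which is nonempty. For a fixed $J$, the vector $t$ is determined by $s$, and both belong to $F(I,c)$ exactly when
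\[
\sum_{i\in I\setminus J}s_iv_i+\sum_{i\in J}s_iv_i=c
\qquad\text{and}\qquad
\sum_{i\in I\setminus J}s_iv_i-\sum_{i\in J}s_iv_i=c.
\]
These equations say that $s\in F(I\setminus J,c)\times F(J,0)$. Given $J$, the vector $s$ is therefore uniform on this product. Writing $p_J$ for the probability of $J$, and summing over the sets with $p_J>0$, we get
\begin{equation}\label{eq:plus}
U(I,c)=\sum_Jp_J\;U(I\setminus J,c)\otimes U(J,0).
\end{equation}
Apply negation to both sides. Since $U(J,0)$ is invariant,
\begin{equation}\label{eq:minus}
U(I,-c)=\sum_Jp_J\;U(I\setminus J,-c)\otimes U(J,0).
\end{equation}

To construct the coupling, draw $J$ with probability $p_J$. On $J$, give $s$ and $s'$ the same sample from $U(J,0)$. Independently, on the smaller set $I\setminus J$, use the coupling from the induction hypothesis. The marginals are correct by~\eqref{eq:plus} and~\eqref{eq:minus}. All disagreements lie in $I\setminus J$, where they form a zero-sum-free sequence.
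\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Write $\Sigma(a)=\sum_i\phi_i(a_i)$. Draw $\tau\sim\nu_b$ and $\tau'\sim\nu_{b'}$ independently, and condition on all the unordered pairs $\{\tau_i,\tau_i'\}$.

Let $I=\{i:\tau_i\ne\tau_i'\}$. For $i\in I$, label the two elements of the pair $a_i^{+1}$ and $a_i^{-1}$ by a fixed rule, and put $v_i=\phi_i(a_i^{+1})-\phi_i(a_i^{-1})$. For $s\in\{-1,1\}^I$, let $a^s$ be the configuration that equals $a_i^{s_i}$ on $I$ and takes the common value of $\tau_i,\tau_i'$ elsewhere. Then $(\tau,\tau')=(a^s,a^{-s})$ for a unique $s$.

The vector $\Sigma(a^s)+\Sigma(a^{-s})$ does not depend on $s$, so it equals $b+b'$ for all $s$. Also $\Sigma(a^s)-\Sigma(a^{-s})=\sum_{i\in I}s_iv_i$. Hence $\Sigma(a^s)=b$ and $\Sigma(a^{-s})=b'$ hold exactly when $s\in F(I,b-b')$. For such $s$, the probability of $(a^s,a^{-s})$ is proportional to
\[
\prod_{i=1}^n\Pr[\xi_i=(a^s)_i]\,\Pr[\xi_i=(a^{-s})_i],
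\]
which does not depend on $s$. So, conditionally, $\tau$ has the law of $a^s$ with $s\sim U(I,b-b')$, and $\tau'$ has the law of $a^{s'}$ with $s'\sim U(I,b'-b)$.

Now draw $(s,s')$ from Claim~\ref{clm:signs} with $c=b-b'$, and set $\sigma=a^s$ and $\sigma'=a^{s'}$. Each has the same conditional law as its counterpart $\tau$ or $\tau'$. Averaging over the unordered pairs gives $\sigma\sim\nu_b$ and $\sigma'\sim\nu_{b'}$. They differ exactly where $s_i\ne s_i'$, and there $\phi_i(\sigma_i')-\phi_i(\sigma_i)=-s_iv_i$. This sequence is zero-sum-free.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sens}}

Let $R$ be the set of $k$ rows in which $\D$ and $\D'$ differ. Let $\nu_b$ be the law $\prod_{i\notin R}q(\cdot\mid z_i)$ conditioned on the features of these rows summing to $b$. Put $b_0=\sum_{i\notin R}\phi(x_i,z_i)$, a value of positive probability. The laws $\nu_b$ and the value $b_0$ are the same for both datasets.

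Generate $\tD$ by first drawing $(\tx_i)_{i\in R}$ from its marginal law. Let $u_i=\phi(\tx_i,z_i)-\phi(x_i,z_i)\in V$ for $i\in R$. Given these values, the remaining entries have law $\nu_b$ with $b=b_0-\sum_{i\in R}u_i$. Couple them with $\sigma\sim\nu_{b_0}$ by Theorem~\ref{thm:coupling}, and let $E=\{i\notin R:\tx_i\ne\sigma_i\}$.

The sequence $(\phi(\tx_i,z_i)-\phi(\sigma_i,z_i))_{i\in E}$ lies in $V$, is zero-sum-free, and sums to $b-b_0$. Appending the $k$ vectors $u_i$ makes its sum zero. By Definition~\ref{def:G}, $|E|+k\le G(k)$.

We have coupled $\tD$ with $\sigma\sim\nu_{b_0}$ so that they differ in at most $G(k)-k$ rows outside $R$. The same construction applies to $\tD'$, with the same law for $\sigma$. Draw $\sigma$ first, and then draw $\tD$ and $\tD'$ from their conditional laws given $\sigma$. Then $d_H(\tD,\tD')\le k+2(G(k)-k)$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

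\paragraph{Item 1.}
Let $\D,\D'$ be neighbors. Couple $\tD_j$ with $\tD_j'$ by Theorem~\ref{thm:sens}, independently for each $j$, and use the same $W_1,\dots,W_m$ in both runs. Condition on all these variables. We have $|T_j-T_j'|\le(2\kappa-1)\Delta$ for $j\ge1$. Order statistics are monotone and commute with a common shift, so $|Q-Q'|\le(2\kappa-1)\Delta$. Therefore
\[
|(Q-T_0)-(Q'-T_0')|\le2\kappa\Delta=\lambda\eps.
\]
The output is determined by whether $W_0>Q-T_0$. The conditional probabilities of either output in the two runs thus differ by a factor of at most $e^\eps$. Averaging proves the claim.

\paragraph{Item 2.}
Run the algorithm on a resample $\tD$ of a fixed dataset $\D$. The resampling law of $\tD$ is the same as that of $\D$, so $T_0+W_0,\dots,T_m+W_m$ are i.i.d.\ with a continuous law. The test rejects when the first is among the $r$ largest, which has probability $r/(m+1)$. Under the null, the data have the resampling law given $S$ and the pairs $(y_i,z_i)$. So the type-I error is also $r/(m+1)$.

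\paragraph{Item 3.}
By a union bound, $\max_j|W_j|\le w:=\lambda\log((m+1)/\beta)$ with probability at least $1-\beta$. On this event, $T_0+W_0-Q$ is within $2w$ of $T_0-T_{(r)}$. The two have the same sign if $|T_0-T_{(r)}|>2w$. \qed

\subsection{Proofs of Theorem~\ref{thm:power} and Corollary~\ref{cor:res}}

We use the bounded differences inequality~\cite{McD}. If each of $n$ martingale increments lies, given the past, in an interval of length $c$, then their sum exceeds $t\ge0$ with probability at most $\exp(-2t^2/(nc^2))$. In particular, this bounds either tail of a statistic of sensitivity $c$ on independent rows, around its mean. The first claim is the standard passage from a coupling to concentration, as in~\cite{PP}.

\begin{claim}\label{clm:conc}
If $T$ has sensitivity $1$, then for every $\D$ and $t\ge0$,
\[
\Pr\bigl[T(\tD)-\E[T(\tD)\mid\D]>t\bigm|\D\bigr]\le\exp(-2t^2/(n\kappa^2)).
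\]
\end{claim}

\begin{proof}
Reveal $\tx_1,\dots,\tx_n$ in order. Fix the first $i-1$ values and two possible values $a,a'$ of $\tx_i$. Couple the two conditional laws of the later rows by Theorem~\ref{thm:coupling}. Their feature differences on the changed rows are zero-sum-free, and they sum to zero after appending $\phi(a',z_i)-\phi(a,z_i)$. So at most $G(1)=\kappa$ rows differ, including row $i$. The $i$-th increment of the Doob martingale of $T(\tD)$ thus lies in an interval of length $\kappa$.
\end{proof}

\begin{claim}\label{clm:info}
Suppose that $\phi$ takes $N$ values and that the rows are independent. If $u_i\in[0,1]$ is a function of row $i$, then $\sum_i\mathrm{Var}(\E[u_i\mid S])\le\frac N2\log(n+1)$.
\end{claim}

\begin{proof}
By Pinsker's inequality, $\mathrm{Var}(\E[u_i\mid S])\le\frac12I(u_i;S)$, where $I$ denotes mutual information. Since the $u_i$ are independent, $\sum_iI(u_i;S)\le I(u_1,\dots,u_n;S)\le H(S)$. Finally, $S$ is determined by the counts of the $N$ feature values, so its entropy $H(S)$ is at most $N\log(n+1)$.
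\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
For neighbors, Theorem~\ref{thm:sens} gives $\sum_i|\hat f_i-\hat f_i'|\le\E\sum_i|\tx_i-\tx_i'|\le2\kappa-1$. Also $\sum_i|x_i-x_i'|\le1$, which proves the sensitivity bound.

For the error bound, condition on $z_1,\dots,z_n$; the rows remain independent. By~\eqref{eq:model}, the law of $(x_1,\dots,x_n)$ given $S$ is the resampling law. Hence $\hat f_i=\E[x_i\mid S]$, and its mean is $f_i:=\E[X\mid Z=z_i]$. Apply Claim~\ref{clm:info} with $u_i=x_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\rho=\E[\cov(X,Y\mid Z)]$ and
\[
M(\D)=T(\D)-\E[T(\tD)\mid\D]=\sum_i(x_i-f_i)y_i-\sum_i(\hat f_i-f_i)y_i.
\]
The first sum has mean $n\rho$. For the second, condition on $z_1,\dots,z_n$. As in the preceding proof, $\hat f_i=\E[x_i\mid S]$; this uses only~\eqref{eq:model} and not conditional independence. So the $i$-th term has mean $\cov(\E[x_i\mid S],\E[y_i\mid S])$. The Cauchy--Schwarz inequality and Claim~\ref{clm:info}, applied to the $x_i$ and to the $y_i$, give
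\[
\E M\ge n\rho-\tfrac N2\log(n+1).
\]

By Theorem~\ref{thm:sens}, $M$ has sensitivity $2\kappa$. By bounded differences, Claim~\ref{clm:conc} and the Laplace tail, each of the following $2(m+1)$ events fails with probability at most $e^{-L}$:
\begin{align*}
M&\ge\E M-2\kappa\sqrt{nL},\\
T_j&\le\E[T(\tD)\mid\D]+\kappa\sqrt{nL} &&(1\le j\le m),\\
|W_j|&\le2\kappa L/\eps &&(0\le j\le m).
\end{align*}
So all of them hold with probability at least $1-\beta$. In that case, for every $j\ge1$,
\[
(T_0+W_0)-(T_j+W_j)\ge n\rho-\tfrac N2\log(n+1)-3\kappa\sqrt{nL}-4\kappa L/\eps>0,
\]
and the test rejects.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:G}}\label{app:aux}

\paragraph{Item 1.}
Monotonicity is immediate. A minimal zero-sum sequence becomes zero-sum-free after deleting any term. A nonempty zero-sum sequence that is not minimal splits into two nonempty zero-sum parts, and one of them survives the deletion of a term. Thus $G(1)=\kappa$.

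For subadditivity, split a zero-sum sequence into parts $A,R_1,R_2$, where $A$ is zero-sum-free, $|R_1|\le k$ and $|R_2|\le l$. Let $C$ be a longest zero-sum subsequence of $A\cup R_1$, possibly empty. Then $|C|\le G(k)$. The complement of $C$ in the whole sequence sums to zero. By maximality of $C$, it becomes zero-sum-free after deleting $R_2$. So its length is at most $G(l)$.

\paragraph{Item 2.}
The multiplicity vectors of minimal zero-sum sequences form an antichain in $\mathbb Z_{\ge0}^V$. For finite $V$, such an antichain is finite by Dickson's lemma.

The Steinitz lemma in the form of~\cite{GS} states that, for any norm on $\R^d$, vectors of norm at most $B$ that sum to zero can be ordered so that all partial sums have norm at most $dB$. Apply it with the $\ell_\infty$ norm. In a minimal sequence, the nonempty partial sums are distinct integer points. So there are at most $(2dB+1)^d$ of them.

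\paragraph{Item 3.}
View $e_a-e_b$ as an arc from $b$ to $a$, and $0$ as a loop. A sequence sums to zero exactly when every vertex has equal in-degree and out-degree. Hence the minimal sequences are the simple directed cycles, $\kappa=K$, and $G(k)\le kK$ by Item 1. For equality, take $k$ copies of a cycle of length $K$. Deleting the $k$ copies of one arc leaves no directed cycle. \qed

\section{Proofs of Section~\ref{sec:opt}}\label{app:opt}

The choice of $k$ gives
\begin{equation}\label{eq:k}
\alpha e^{\eps k}\le\frac12
\qquad\text{and}\qquad
\frac1\eps\log\frac9\alpha\le\frac3\eps\log\frac1{2\alpha}\le6k.
\end{equation}
The second chain uses $\alpha^2\le1/72$ and the fact that $u\le2\lfloor u\rfloor$ for $u\ge1$.

\subsection{Proof of Theorem~\ref{thm:opt}}

\paragraph{Item 1.}
Let $A=\{\D:T(\D)\le c_\alpha(\D)\}$ be the acceptance region of the exact test. It is nonempty, since $\Pr[\tD\in A\mid\D]\ge1-\alpha$. Let $h(\D)=\min_{\D'\in A}d_H(\D,\D')$. This function has sensitivity $1$. Its sublevel sets are projections of Borel sets, so it is universally measurable. For $W\sim\Lap(1/\eps)$, define
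\[
\psi(\D)=\frac56\,\Pr\Bigl[h(\D)+W>\frac1\eps\log\frac3\alpha\Bigr].
\]
This test is a randomized function of $h(\D)+W$, so it is $\eps$-DP.

On $A$ we have $\psi=\frac56\cdot\frac\alpha6$, and $\psi\le\frac56$ everywhere. Hence $\E[\psi(\tD)\mid\D]\le\frac56(\frac\alpha6+\alpha)\le\alpha$, and the test is conditionally valid.

If $h(\D)\ge\eps^{-1}\log(9/\alpha)$, then $\psi(\D)\ge(5/6)^2>2/3$. Otherwise, by~\eqref{eq:k}, some $\D'\in A$ is at distance $j\le6k$ from $\D$. Theorem~\ref{thm:sens} couples $T(\tD)$ and $T(\tD')$ within $\Delta(2G_V(j)-j)$ with probability one. Their quantiles $c_\alpha(\D)$ and $c_\alpha(\D')$ differ by at most the same amount. Since $T(\D')\le c_\alpha(\D')$, Lemma~\ref{lem:G} gives
\[
T(\D)-c_\alpha(\D)\le\Delta j+\Delta(2G_V(j)-j)\le2\Delta G_V(6k)\le12\Delta G_V(k).
\]
So $\psi$ has the claimed margin.

\paragraph{Item 2.}
Choose a zero-sum sequence $v_1,\dots,v_g$ in $V$ with $\Delta g>\gamma$, and a set $R$ of at most $k$ indices whose deletion leaves it zero-sum-free. Fix any $n\ge g$. Consider the logistic model with $\mathcal Z=V$, $\phi(x,z)=xz$ and $q(1\mid z)=\eta$, for a small $\eta>0$. Its difference set is $V$.

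Let $\D$ consist of the rows $(1,1,v_i)$ for $i\le g$, followed by $n-g$ rows $(0,0,0)$. Then $T(\D)=\Delta g$ and $S(\D)=0$. The vector $\tx=0$ satisfies the conditioning, so the resample equals it with probability at least $(1-\eta)^n$. Choose $\eta$ so that $(1-\eta)^n\ge1-\alpha$. Then $c_\alpha(\D)=0$, and a test of margin $\gamma$ must have $\psi(\D)\ge2/3$.

Obtain $\D'$ by replacing the rows in $R$ with $(0,0,0)$. In a resample of $\D'$, the indices $i\le g$ outside $R$ with $\tx_i=0$ must satisfy $\sum v_i=0$. By zero-sum-freeness, there are no such indices. The other rows have zero features and are redrawn freely. Therefore $\tD'=\D'$ with probability at least $(1-\eta)^n\ge9/10$, and conditional validity forces $\psi(\D')\le10\alpha/9$. By~\eqref{eq:group} and~\eqref{eq:k}, $\psi(\D)\le5/9<2/3$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:cpt}}

Let $\mathcal X=\mathcal Y=\mathcal Z=\{0,\dots,K-1\}$, with addition modulo $K$. Let $q(\cdot\mid z)$ be uniform on $\{z,z+1\}$, and let $\phi(x,z)=e_x$. Suppose that $\psi$ is valid and $\eps$-DP.

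Let $P_0$ be the law under which $Z$ is uniform on $\{0,\dots,K-2\}$ and $X=Y=Z+1$. Keep this law of $(Y,Z)$ and draw $X$ from~\eqref{eq:model} with $\theta_x=tx$. This gives a null distribution, which converges to $P_0$ in total variation as $t\to\infty$. Hence $\E\psi(\D')\le\alpha$ for $\D'\sim P_0^n$. Obtain $\D$ from $\D'$ by replacing its first $k$ rows with $(0,0,K-1)$. By~\eqref{eq:group} and~\eqref{eq:k},
\begin{equation}\label{eq:half}
\E\psi(\D)\le1/2.
\end{equation}

Every row of $\D$ has $x_i=y_i=z_i+1$, so $T(\D)=n$. Let $n_z$ be the number of rows with $z_i=z$; in particular $n_{K-1}=k$. Suppose that a resample changes $x_i$ from $z+1$ to $z$ in $j_z$ of these rows. The count of the value $x$ then changes by $j_x-j_{x-1}$. So the counts are preserved exactly when all $j_z$ equal a common number $j\in\{0,\dots,k\}$. In that case $T(\tD)=n-jK$, and
\[
\Pr[j\mid\D]\ \propto\ \binom kj\prod_{z=0}^{K-2}\binom{n_z}{j}.
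\]
As $n\to\infty$, $\min_{z\le K-2}n_z\to\infty$ in probability, and this law concentrates on $j=k$. Thus $c_\alpha(\D)=n-kK$ with probability greater than $3/4$ once $n$ exceeds a threshold depending only on $K,k,\alpha$. A test of margin less than $kK$ then has $\E\psi(\D)>\frac34\cdot\frac23=\frac12$, contradicting~\eqref{eq:half}. \qed

\end{document}
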